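# Selecting Misspecified Simulators with Approximate Belief States

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator with latent states can be checked against real-system traces by resetting it to each observed history with a belief-state sampler and testing its next observation with a classifier. Jiang (2025) uses this idea to select among simulators, with an error bound linear in the horizon $H$. That analysis assumes that the candidates include the real system and the exact belief states, and leaves the misspecified case open.

In this paper, we determine the minimax error of the misspecified problem up to universal constants. Belief error is amplified by $H$, and no algorithm can avoid this. If the classifiers are Bayes-optimal, simulator error $\eta$ is amplified by only $\sqrt{H\min\{H,\log(e+1/(\eta\sqrt H))\}}$, and the logarithm is necessary. If they lose any fixed fraction of the optimal average margin, the amplification returns to $H$. The lower bounds allow adaptive queries and resets to arbitrary latent states, and all are matched by one tournament based on stopped sums of residuals. With binary observations the amplification of simulator error disappears, while $T$ simulator queries reduce that of belief error only to $H/\log T$.

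## 1 Introduction

Choosing a simulator that matches real data is difficult when the simulators have latent states and provide no likelihoods. To learn what a simulator predicts after a real history, we must sample its latent state from the posterior given that history, known as the *belief state* (Silver and Veness, 2010). We must then compare samples of the prediction with the single outcome that actually occurred.

Jiang (2025, Section 5.3) gives a two-stage solution. Stage 1 equips each simulator with an approximate belief-state sampler. Stage 2 compares the resulting one-step predictions on real traces. Its classifiers look at one observation at a time, so no discriminator over histories has to be designed. Theorem 7 of that paper bounds the Q-value error of the selected simulator by
$$
(2\epsilon_0+3\epsilon_1)\,H\,V_{\max}, \tag{1}
$$
where $\epsilon_1$ is the belief error and $\epsilon_0$ is the one-step error after Stage 2. Under realizability, more data and simulation make both as small as desired. Without realizability they have floors, and the factor $H$ decides whether the guarantee says anything. Section 6.2 of that paper leaves misspecified simulators and samplers to future work. We ask:

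> *When the simulators and their belief-state samplers are both slightly wrong, how much of the horizon factor can a better algorithm remove?*

Suppose that we have $n$ real traces, the best of $K$ simulators is within $\eta$ of the real system, and the samplers have error $\beta$. Suppose also that the classifiers attain a fraction $\alpha$ of the optimal margin on average. We show that the minimax error is $\Theta(\min\{1,\epsilon^\star\})$, where
$$
\epsilon^\star=\psi(\eta)+\frac{1-\alpha}{\alpha}H\eta+\frac{H\beta}{\alpha}+\frac1\alpha\sqrt{\frac{H\log K}{n}}, \tag{2}
$$
$$
\psi(u)=u\sqrt{H\min\{H,L(u)\}},\qquad L(u)=\log\Big(e+\frac1{u\sqrt H}\Big),\qquad \psi(0)=0 .
$$

Thus the factor $H$ in Eq. (1) can be reduced to $\sqrt H$ on the statistical error and cannot be reduced on the belief error. On the simulator error, the answer depends sharply on $\alpha$. Classifiers with 99% of the optimal margin cost only a constant under realizability, but under misspecification they change the amplification from about $\sqrt H$ to $H$.

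We first give the algorithm (Section 3) and then a matching lower bound for each term (Section 4). These lower bounds use observations whose bit length is logarithmic in the query budget. Section 4.3 shows what changes when each observation is a single bit.

## 2 Preliminaries

### 2.1 POMDPs and Belief-State Approximations

**Simulators and Traces.** The candidates $\Gamma_1,\dots,\Gamma_K$, $K\ge2$, and the real system $\Gamma_\star$ are finite, layered, $H$-step POMDPs with common observations and actions. Each has an initial distribution, a latent transition and an emission. A history is $\tau_t=(o_{0:t},a_{0:t-1})$, and we write $x_t=(\tau_t,a_t)$. Actions follow a fixed history-dependent policy $\pi_b$.

Let $\mathbb P_k$ and $\mathbb P_\star$ be the laws of the trace $\tau_H$, with expectations $\mathbb E_k$ and $\mathbb E_\star$. The candidates share the law of $o_0$, which can be arranged by prepending a dummy step.

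**Samplers and Roll-outs.** The belief state $\mathbf b_k^\star(\cdot|\tau_t)$ is the posterior of the latent state $s_t$ in $\Gamma_k$. We are given an approximation $\mathbf b_k$, defined on all histories, such as the output of Stage 1. Drawing $s_t\sim\mathbf b_k(\cdot|\tau_t)$ and simulating one step gives a law $M_k(\cdot|x_t)$ for $o_{t+1}$. Using $\mathbf b_k^\star$ gives the simulator's true one-step law $M_k^\star$. By data processing,
$$
D_{\rm TV}\big(M_k(\cdot|x_t),M_k^\star(\cdot|x_t)\big)\le D_{\rm TV}\big(\mathbf b_k(\cdot|\tau_t),\mathbf b_k^\star(\cdot|\tau_t)\big). \tag{3}
$$
A *Single-Reset* roll-out draws $s_t\sim \mathbf b_k(\cdot|\tau_t)$ once, takes $a_t$, and continues in $\Gamma_k$ under $\pi_b$.

**Additional Notation.** We write $Mf(x)$ for the mean of $f$ under $M(\cdot|x)$, and $\kappa=(1-\alpha)/\alpha$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

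### 2.2 Simulator Selection under Misspecification

The learner receives $n$ independent real traces and outputs an index $\hat k$. It may make adaptive *queries*. A query draws one sample from any candidate's initial distribution, transition, emission or belief sampler, at any input. Sampled latent states are shown to the learner. The parameters $\eta,\beta\in[0,1/2]$ and $\alpha\in(0,1]$ are known.

**Assumption 1** (Approximate realizability). Some $k^\star$ satisfies $D_{\rm TV}(\mathbb P_{k^\star},\mathbb P_\star)\le\eta$. For all $k$ and $t<H$,
$$
\mathbb E_k\big[D_{\rm TV}(\mathbf b_k(\cdot|\tau_t),\mathbf b_k^\star(\cdot|\tau_t))\big]\le\beta .
$$

The learner also has a finite class $\mathcal F$ of $\{0,1\}$-valued functions of one observation, closed under $f\mapsto1-f$. Define the one-step distance and the margin
$$
d^{k,l}(x)=D_{\rm TV}(M_k(\cdot|x),M_l(\cdot|x)),\qquad g^{k,l}(x)=\max_{f\in\mathcal F}\,[M_kf(x)-M_lf(x)] .
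$$
Both are symmetric in $k,l$, and $0\le g^{k,l}\le d^{k,l}$.

**Assumption 2** (Expressivity). For all $l$ and $t<H$, $\ \mathbb E_\star[g^{k^\star,l}(x_t)]\ge\alpha\,\mathbb E_\star[d^{k^\star,l}(x_t)]$.

This is Assumption 2 of Jiang (2025), written in terms of margins, with $k^\star$ in the role of the true candidate. The case $\alpha=1$ says that $\mathcal F$ contains a Bayes-optimal classifier at almost every real history.

**Error Measures.** Let $\mathrm{err}(k)=D_{\rm TV}(\mathbb P_k,\mathbb P_\star)$. The two-stage method never consults the reward, so Eq. (1) holds for all rewards at once. We measure Q-value error in the same way. For $R:\mathcal O\to[0,R_{\max}]$, let $Q_k^R(x_t)$ be the mean of $\sum_{t'>t}R(o_{t'})$ under Single-Reset, and let $Q_\star^R(x_t)$ be its conditional mean in the real system. With $V_{\max}=HR_{\max}$, set
$$
\mathrm{err}_Q(k)=\max_{t<H}\sup_R\ \mathbb E_\star\big|Q_k^R(x_t)-Q_\star^R(x_t)\big|/V_{\max}.
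$$

**Proposition 1.** *Under Assumption 1, $\mathrm{err}_Q(k)\le2\,\mathrm{err}(k)+\beta$.*

*Proof.* Let $\mathbb P'$ be the law of a real prefix $x_t$ completed by Single-Reset in $\Gamma_k$. Since $\mathbb P'$ and $\mathbb P_\star$ agree on $x_t$, the normalized error at time $t$ is at most $D_{\rm TV}(\mathbb P',\mathbb P_\star)$. Drawing the prefix from $\mathbb P_k$ instead moves $\mathbb P'$ by at most $\mathrm{err}(k)$. Then replacing $\mathbf b_k$ by $\mathbf b_k^\star$ moves it by at most $\beta$. The result is $\mathbb P_k$, which is at distance $\mathrm{err}(k)$ from $\mathbb P_\star$. ∎

## 3 Selection with Stopped Residuals ("Stopped Tournament")

**Comparing One Step at a Time.** Stage 2 of Jiang (2025) scores a candidate by the gap between the classifier's average output on real and on simulated next observations. Under misspecification, this can lose a factor $H$ even when $\alpha=1$ and $\beta=0$.

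**Example 1** (Every step prefers the wrong simulator). Observations are bits, and $o_0=1$ with probability $\eta$. The real system repeats $o_0$ forever. After $o_0$, candidate $\Gamma_1$ always emits zeros. Candidate $\Gamma_2$ emits ones if $o_0=1$, and independent $\mathrm{Ber}(\eta/2)$ bits otherwise. At every step the population scores are $\eta$ for $\Gamma_1$ and $(1-\eta)\eta/2$ for $\Gamma_2$, so $\Gamma_2$ wins. Yet $\mathrm{err}(1)=\eta$, while $\mathrm{err}(2)=(1-\eta)(1-(1-\eta/2)^H)\gtrsim\min\{1,H\eta\}$.

Here each rare trace counts against $\Gamma_1$ a total of $H$ times, although one step already separates the candidates on it. We therefore add residuals along each trace, and stop when the accumulated margin reaches 1. We also stop when the sum becomes unusually large, which limits the influence of traces that no candidate explains.

> **Stopped Tournament.** Input: the real traces, a sample size $N$, a threshold $B$.
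>
> For each trace and each ordered pair $k\ne l$, set $S_0=G_0=0$. For $t=0,\dots,H-1$:
>
> 1. Draw $N$ samples from each of $M_k(\cdot|x_t)$ and $M_l(\cdot|x_t)$, with empirical laws $\hat M_k,\hat M_l$. Samples are shared across pairs and are fresh for each trace and step.
> 2. Let $f_t$ maximize $\hat M_kf-\hat M_lf$ over $\mathcal F$, and let $\hat g_t\in[0,1]$ be the maximum. Set $\xi_t=f_t(o_{t+1})-\hat M_lf_t$.
> 3. Set $w_t=\mathbb I[G_t<1,\ |S_t|<B]$, $\ S_{t+1}=S_t+w_t\xi_t$, and $G_{t+1}=G_t+w_t\hat g_t$.
>
> Let $Z^{k,l}=S_H+\kappa\sum_t\xi_t$, and let $\bar Z^{k,l}$ be its average over the traces. Output $\hat k=\arg\min_l\max_{k\ne l}\bar Z^{k,l}$.

The unstopped sum is included because Assumption 2 holds only on average. When $\alpha<1$, the margin that compensates for an undetected difference may occur on other traces, after they have been stopped.

**Theoretical Guarantee.** The proof of the following theorem is in Appendix A.

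**Theorem 2** (Upper bound). *Let $\delta\in(0,1)$, $\iota=\log(10K/\delta)$, $N=\lceil nH\log(4|\mathcal F|)\rceil$ and $B=3+\sqrt{H\,L(\eta+\iota/n)}$. Under Assumptions 1 and 2, the Stopped Tournament makes $3KnHN$ queries, and with probability at least $1-\delta$,*
$$
\max\{\mathrm{err}(\hat k),\mathrm{err}_Q(\hat k)\}\lesssim\psi(\eta)+\kappa H\eta+\frac{H\beta}\alpha+\frac1\alpha\sqrt{\frac{H\iota}n}.
$$

**Related Works.** The tournament descends from the minimum-distance and Scheffé estimates (Yatracos, 1985; Devroye and Lugosi, 2001) and their conditional version (Li et al., 2022). Training a separate classifier at each history is the idea of Jiang (2025). Limiting each sample's influence is classical in robust testing (Huber, 1965). Gerber and Polyanskiy (2022) study testing with sampling-only access in the unconditional case.

Rohatgi et al. (2025) study misspecified autoregressive models in squared Hellinger distance. They show that next-token objectives incur an approximation factor $\Omega(H)$, a phenomenon similar to Example 1, whereas an estimator using sequence likelihoods achieves a constant factor. T. Jiang et al. (2026) obtain square-root amplification with an efficient proper learner, also using likelihood ratios. In our setting likelihoods are unavailable, and the next section shows that amplification then affects every algorithm.

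## 4 Lower Bounds

**Theorem 3** (Lower bound). *Fix any $H,n,T\ge1$, $K\ge2$, $\eta,\beta\in[0,1/2]$ and $\alpha\in(0,1]$. For every algorithm making at most $T$ queries, there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $1/5$,*
$$
\min\{\mathrm{err}(\hat k),\mathrm{err}_Q(\hat k)\}\gtrsim\min\{1,\epsilon^\star\}.
$$
*The instance has one action, $|\mathcal F|=2$, and observations of $O(\log(nHKT))$ bits.*

Together with Theorem 2 at $\delta=1/10$, this establishes the minimax rate in Eq. (2).

### 4.1 Simulators with a Hidden Flag

All our instances have visible variables $y_0,y_1,\dots,y_H$, which are bits except possibly for $y_0$, and a hidden flag $z_t\in\{0,1\}$. Let $h=\lceil H/2\rceil$. Given a law for $y_0$, a *bias* $\theta(y_{0:t})\in[0,1/2]$ and a *hazard* $\lambda(y_{0:t})\in[0,1]$, the system $\Gamma(\theta,\lambda)$ evolves as follows.

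- Given the past, $y_{t+1}=1$ with probability $1/2+\theta(y_{0:t})$.
- Initially $z_0=0$. If $t<h$, $z_t=0$ and $y_{t+1}=1$, then $z_{t+1}=1$ with probability $\lambda(y_{0:t})$. In all other cases the flag keeps its value.

The flag is stored in an unknown encoding. Let $\sigma:\{0,1\}\times[D]\to[2D]$ be a bijection shared by all systems in an instance. A *fresh name* for $z$ is $\sigma(z,i)$, with $i$ drawn independently and uniformly from $[D]$.

The latent state $s_t$ consists of $y_{0:t+1}$ and a fresh name for $z_t$, with $y_{H+1}=0$. Thus the next bit is drawn one step early. The observation $o_t$ consists of $y_t$ and another fresh name for $z_t$. The class $\mathcal F$ consists of the observed bit and its negation.

Given $y_{0:t}$, the bit $y_{t+1}$ is independent of $z_{0:t}$. The exact belief sampler therefore copies $y_{0:t}$, draws $y_{t+1}$ with bias $\theta(y_{0:t})$, and issues a fresh name for the flag encoded in $o_t$. We use this rule on all histories. Every sampler below is exact, except in Example 4.

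**One-Step Distances.** Compare $\Gamma(0,0)$ with a candidate whose sampler uses bias $\theta$ and whose hazard is $\lambda$. Suppose that $t<h$ and $z_t=0$, and put $\rho=(1/2+\theta)\lambda$. The two laws of $(y_{t+1},z_{t+1})$ are:

| | $(0,0)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|
| $\Gamma(0,0)$ | $1/2$ | $1/2$ | $0$ |
| Other candidate | $1/2-\theta$ | $1/2+\theta-\rho$ | $\rho$ |

Their distance is $\max\{\theta,\rho\}$. At all other histories neither candidate changes the flag, and the distance is $\theta$. Hence at every history
$$
g=\theta,\qquad \theta\le d\le\max\{\theta,(1/2+\theta)\lambda\}. \tag{4}
$$
In particular, reading the bit is Bayes-optimal whenever $\lambda\le\theta$, although it ignores the flag.

**Flag Probabilities.** We use $1-e^{-v}\ge\frac12\min\{1,v\}$ for $v\ge0$. With constant bias and hazard, it gives
$$
\Pr[z_H=1]\ge1-(1-\lambda/2)^h\ge\tfrac18\min\{1,H\lambda\}. \tag{5}
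$$

**What Queries Reveal.** The samplers can read the flag, but they only pass it on under a new name. The next lemma, proved in Appendix B, shows that this does not help the learner.

**Lemma 4.** *Let $D=100(n+T)^2(H+2)^2$ and let $\sigma$ be uniformly random. Fix the candidates' biases, hazards and sampler biases, the law of $y_0$, and an algorithm making at most $T$ queries. There is a randomized function of the $n$ real sequences $y_{0:H}$ such that, for every real system $\Gamma(\theta,\lambda)$, its output law is within $1/100$ of the algorithm's in total variation.*

### 4.2 Four Hard Examples

Examples 2–4 share one form. The candidates are $\Gamma_1=\Gamma(0,0)$ and $\Gamma_2=\Gamma(\theta,\lambda)$, padded with copies of $\Gamma_1$ if $K>2$. The real system is either
$$
\Gamma(\theta,0)\quad(\text{with }k^\star=1)\qquad\text{or}\qquad\Gamma(\theta,\lambda)\quad(\text{with }k^\star=2).
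$$
These two real systems have the same law of $y_{0:H}$. The second is itself a candidate. The distance from the first to $\Gamma_1$ is the distance between their laws of $y_{0:H}$, which we keep at most $\eta$. Let $p$ be the probability that $z_H=1$ in $\Gamma_2$. In either case, the wrong candidate misstates the flag probability by $p$.

**Example 2** (A rare regime). Let $y_0$ be constant, and put $J=\frac12\min\{H,L(\eta)\}$ and $a=\sqrt{J/H}$. With probability $\eta$ the bits are i.i.d. $\mathrm{Ber}((1+a)/2)$, and otherwise they are i.i.d. fair. This law is within $\eta$ of the fair law. Its bias is $\theta(y_{0:t})=aq_t/2$, where $q_t$ is the posterior probability of the rare regime given $y_{0:t}$. Set $\lambda=\theta$. By Eq. (4), $g=d$ everywhere, so Assumption 2 holds even with $\alpha=1$.

Although the regime occurs on an $\eta$ fraction of traces, its posterior is positive on all of them. The hazard is thus spread over ordinary traces, and the flag can be far more common than the regime. Appendix B proves the following.

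**Lemma 5.** *In Example 2, $p\gtrsim\min\{1,\psi(\eta)\}$.*

**Example 3** (All the margin lies on rare traces). Let $y_0\sim\mathrm{Ber}(\eta)$. If $y_0=1$, set $\theta=1/2$ and $\lambda=0$. If $y_0=0$, set $\theta=0$ and $\lambda=\min\{1,\kappa\eta\}$. The bits differ from fair bits only when $y_0=1$, so Assumption 1 holds. By Eq. (4), under either real system,
$$
\mathbb E_\star[g]=\eta/2,\qquad \mathbb E_\star[d]\le\eta/2+\kappa\eta/2=\eta/(2\alpha).
$$
So Assumption 2 holds. Eq. (5) gives $p\ge\frac1{16}\min\{1,\kappa H\eta\}$.

**Example 4** (All the margin comes from the sampler). Let $y_0$ be constant, $\theta=0$ and $\lambda=\min\{1,\beta/\alpha\}$. Both real systems are now candidates. The sampler $\mathbf b_2$ draws the next bit with bias $\beta$ instead of $0$, so its error is $\beta$. Eq. (4) gives $g=\beta$ and $d\le\beta/\alpha$. Eq. (5) gives $p\ge\frac18\min\{1,H\beta/\alpha\}$.

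**Example 5** (Too few traces). Give the candidates distinct labels $v_k\in\{0,1\}^{\lceil\log_2K\rceil}$, and let $y_0$ be uniform on this cube. Candidate $k$ is *active* when $\langle v_k,y_0\rangle$ is odd. When active it has
$$
\theta=\min\Big\{\frac12,\sqrt{\frac{\log K}{16nH}}\Big\},\qquad\lambda=\min\{1,\theta/\alpha\},
$$
and otherwise it has zero bias and hazard. The real system is one of the candidates.

For any two candidates, exactly one is active with probability $1/2$. In that event $g=\theta\ge\alpha d$, and otherwise $g=d=0$. So both assumptions hold. By Eq. (5), their flag probabilities given $y_0$ differ on average by at least $\frac1{16}\min\{1,H\theta/\alpha\}$.

*Proof of Theorem 3.* Use the example corresponding to the largest term of Eq. (2). Every wrong candidate $k$ then satisfies
$$
\mathbb E_{y_0}\big|\mathbb P_k[z_H=1|y_0]-\mathbb P_\star[z_H=1|y_0]\big|\gtrsim\min\{1,\epsilon^\star\}. \tag{6}
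$$
For fixed $\sigma$, the flag is a function of the observation, so the left side is at most $\mathrm{err}(k)$.

For $\mathrm{err}_Q$, take the reward $R(o_t)=R_{\max}z_t\,\mathbb I[t\ge h]$. The return from time 0 is $(H-h+1)R_{\max}z_H$, and $H-h+1\ge H/2$. With an exact sampler, $\mathrm{err}_Q(k)$ is therefore at least half the left side of Eq. (6). The only inexact sampler is $\mathbf b_2$ in Example 4. It increases the roll-out's flag probability, which only increases the error when $\Gamma_2$ is wrong.

It remains to bound the probability of a wrong choice. Consider the randomized function from Lemma 4. In Examples 2–4 its input has the same law under both real systems, so it errs with probability at least $1/2$ under one of them.

In Example 5, let $r_k$ be the probability that it outputs $k$ when all bits $y_{1:H}$ are fair. Under candidate $k$, the likelihood ratio of its input relative to this fair law has second moment at most $(1+4\theta^2)^{nH}\le K^{1/4}$. By Cauchy–Schwarz, its average success probability is at most
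$$
\frac1K\sum_k\sqrt{K^{1/4}r_k}\le K^{-3/8}<0.78 .
$$

In all cases, for some real system the algorithm errs with probability at least $0.22-0.01>1/5$, averaged over $\sigma$. Some fixed $\sigma$ attains this probability. ∎

**Related Works.** For product measures, Kontorovich (2024) shows that the $H$ marginal distances determine the joint total variation up to a factor $\Theta(\sqrt H)$. His extremal pairs contrast small biases with rare events. Our construction places both in one system, so that the optimal classifier sees only the bias.

Example 2 also shows that the product bound does not extend to history-dependent processes. The systems $\Gamma(\theta,0)$ and $\Gamma(\theta,\theta)$ have the same one-step distance from $\Gamma(0,0)$ at every history. Their trace distances from it differ by a factor $\Omega(H)$ when $\eta=e^{-H}/\sqrt H$.

### 4.3 Case Study: Binary Observations

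The examples above hide a flag in a large observation space. Now consider action-less systems with constant $o_0$ and $o_t\in\{0,1\}$. Here $\mathcal F$ can contain every classifier, so Assumption 2 holds automatically. The next theorem shows that belief error is still amplified almost linearly.

**Theorem 6.** *Consider such systems under Assumption 1, and let $1\le\ell\le H$ be an integer.*

1. *An algorithm making $2^\ell\,\mathrm{poly}(K,n,H,1/\delta)$ queries achieves, with probability at least $1-\delta$,*
$$
\mathrm{err}(\hat k)\le3\eta+4\lceil H/\ell\rceil\beta+O\big(\sqrt{\log(K/\delta)/n}\big).
$$
2. *Suppose $2^\ell\ge\max\{10(nH+T)^2,\,2/\beta\}$. For every algorithm making at most $T$ queries, there is an instance with $K=2$ and $\eta=0$ on which $\mathrm{err}(\hat k)\ge\frac1{16}\min\{1,\beta H/\ell\}$ with probability at least $2/5$.*

Take $\ell$ proportional to $\log T$ in each part. When $T$ exceeds a suitable polynomial in $K,n,H,1/\beta$ and is at most $2^{H/3}$, the contribution of belief error is $\Theta(\min\{1,\beta H/\log T\})$. Removing its horizon factor requires $2^{\Omega(H)}$ queries.

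The algorithm uses one Single-Reset roll-out to predict $\ell$ observations, and so pays for belief error once per block. Rohatgi et al. (2025) use blocks in a related way to trade computation for approximation error. The proof is in Appendix B.

## 5 Further Discussions

### 5.1 Scope of the Lower Bounds

Theorem 3 concerns selecting one candidate that works for all rewards, which is the kind of guarantee in Eq. (1). The reward in its proof depends on $\sigma$. If that reward were supplied in advance, it would act as an extra discriminator and expose the flag. The theorem therefore does not restrict task-specific methods such as those in Jiang (2025, Section 6.1). It also does not address learners that build a new simulator outside the candidate set.

### 5.2 The Choice of Parameters

The Stopped Tournament uses $\eta$ only inside the logarithm in $B$. If $B$ is set as though $\eta=0$, the same proof applies with $\eta\sqrt{H\log(e+n)}$ in place of $\psi(\eta)$. Knowledge of $\alpha$ matters more, because $\kappa$ weights the unstopped sum that fails in Example 1. We do not know whether Eq. (2) can be attained without knowing $\alpha$.

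## Appendix A. Proof of Section 3

We begin with a standard coupling bound and its truncated form.

**Lemma 7.** *Let $\mathbb P,\mathbb P'$ be trace laws with the same policy and law of $o_0$, and with one-step kernels at distance $d(x)$. Then*
$$
D_{\rm TV}(\mathbb P,\mathbb P')\le\mathbb E_{\mathbb P}\sum_td(x_t),\qquad D_{\rm TV}(\mathbb P,\mathbb P')\le2\,\mathbb E_{\mathbb P}\min\Big\{1,\sum_td(x_t)\Big\}.
$$

*Proof.* While the traces agree, use the same actions and couple the next observations maximally. The first disagreement occurs at $o_{t+1}$ with probability at most $\mathbb E_{\mathbb P}[d(x_t)]$. Summing gives the first bound.

Let $t_0$ be the first $t$ with $\sum_{j\le t}d(x_j)\ge1$ on the $\mathbb P$-trace, or $H$ if there is none. The event $\{t<t_0\}$ is determined by $x_t$. So the probability of any disagreement is at most $\mathbb E_{\mathbb P}\sum_{t<t_0}d(x_t)+\mathbb P[t_0<H]$. Each term is at most $\mathbb E_{\mathbb P}\min\{1,\sum_td(x_t)\}$. ∎

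**Setup.** Fix an ordered pair $(k,l)$ that contains $k^\star$. Extend $\mathbb P_\star$ and $\mathbb P_{k^\star}$ to include the synthetic samples drawn along a trace. Both extensions use the same kernel, so their distance remains at most $\eta$.

Let $e_t$ be the maximum of $|\hat M_jf-M_jf(x_t)|$ over $j\in\{k,l\}$ and $f\in\mathcal F$. The sub-Gaussian maximal inequality gives, under either law,
$$
\mathbb E[e_t\mid x_t]\le\sqrt{\log(4|\mathcal F|)/(2N)}\le1/\sqrt{nH}. \tag{7}
$$
Define $\xi_t^\star=f_t(o_{t+1})-\hat M_{k^\star}f_t$. Then
$$
\xi_t=\xi_t^\star\ \text{ if }l=k^\star,\qquad \xi_t=\xi_t^\star+\hat g_t\ \text{ if }k=k^\star. \tag{8}
$$

Let $\mathcal G_t$ be generated by $x_t$ and the synthetic samples at steps up to $t$. These samples depend on the trace only through $x_t$. Hence under $\mathbb P_{k^\star}$, the law of $o_{t+1}$ given $\mathcal G_t$ is $M^\star_{k^\star}(\cdot|x_t)$. It follows that
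$$
m_t=f_t(o_{t+1})-M_{k^\star}^\star f_t(x_t)
$$
is a martingale difference with conditional range of length at most 1. By Eqs. (3) and (7) and Assumption 1,
$$
A:=\sum_t|\xi_t^\star-m_t|\quad\text{satisfies}\quad\mathbb E_{k^\star}[A]\le\gamma:=H\beta+\sqrt{H/n}. \tag{9}
$$
Put $u=\eta+\iota/n$. A bar denotes an average over the $n$ real traces.

**Lemma 8.** *Let $v_t\in\{0,1\}$ be $\mathcal G_t$-measurable, and suppose that $V=\sum_tv_t\xi_t^\star$ always satisfies $|V|\le b$. With probability at least $1-2e^{-\iota}$,*
$$
|\bar V|\lesssim\sqrt{H\iota/n}+\gamma+bu .
$$

*Proof.* Under $\mathbb P_{k^\star}$, the sum $Y=\sum_tv_tm_t$ has mean zero and second moment at most $H/4$, and $|V-Y|\le A$. Thus $|\mathbb E_{k^\star}V|\le\gamma$. Also
$$
V^2\le|V||Y|+bA\le V^2/2+Y^2/2+bA,
$$
so $\mathbb E_{k^\star}V^2\le H/4+2b\gamma$. Changing measure gives
$$
|\mathbb E_\star V|\le\gamma+2b\eta,\qquad\mathbb E_\star V^2\le H/4+2b\gamma+b^2\eta .
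$$
By Bernstein's inequality, $|\bar V-\mathbb E_\star V|\lesssim\sqrt{\mathbb E_\star[V^2]\,\iota/n}+b\iota/n$ with the stated probability. Conclude using $\sqrt{b\gamma\iota/n}\le\gamma+b\iota/n$ and $\sqrt{b^2\eta\iota/n}\le bu$. ∎

*Proof of Theorem 2.* Both errors are at most 1, so we may assume $H\iota\le n$. Define
$$
\Delta=\psi(u)+\kappa Hu+\alpha^{-1}\big(H\beta+\sqrt{H\iota/n}\big).
$$
Since $\psi(v)/v$ is nonincreasing and at most $H$, we have $\psi(u)\le\psi(\eta)+H\iota/n$. Moreover, $H\iota/n\le\sqrt{H\iota/n}$ and $1+\kappa=1/\alpha$. So $\Delta$ is at most a constant times the claimed bound. By Proposition 1, it suffices to prove $\mathrm{err}(\hat k)\lesssim\Delta$. We will use $u\le u\sqrt H\le\psi(u)$.

*Step 1: Concentration.* Once $w_t=0$, both $S$ and $G$ stay fixed. Hence $|S_H|\le B+1$ and $0\le G_H\le2$. By Eq. (8), Lemma 8 applies with $v_t=w_t$ and $b=\min\{B+3,H\}$, for which $bu\le7\psi(u)$. It also applies with $v_t=1$ and $b=H$. Except with probability $8Ke^{-\iota}$, every ordered pair containing $k^\star$ therefore satisfies
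$$
\Big|\,\overline{\textstyle\sum_t(w_t+\kappa)\xi_t^\star}\,\Big|\lesssim\Delta. \tag{10}
$$

For a variable $W\in[0,b]$, the multiplicative Chernoff bound gives $\mathbb E_\star W\le2\bar W+2b\iota/n$ except with probability $e^{-\iota}$. Apply this to $G_H\in[0,2]$ and to $\hat G=\sum_t\hat g_t\in[0,H]$, for each pair $(k^\star,l)$. The total failure probability is at most $10Ke^{-\iota}=\delta$. Assume from now on that all these bounds hold.

*Step 2: The winner has small accumulated margin.* If $\hat k=k^\star$, the error is at most $\eta$. Otherwise let $l$ be the selected index, and consider the pair $(k^\star,l)$. Expectations below are over a fresh trace, with $l$ held fixed.

By Eqs. (8) and (10), $\max_{k\ne k^\star}\bar Z^{k,k^\star}\lesssim\Delta$. The selection rule then gives $\bar Z^{k^\star,l}\lesssim\Delta$. By Eq. (8),
$$
Z^{k^\star,l}=\sum_t(w_t+\kappa)\xi_t^\star+G_H+\kappa\hat G .
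$$
Eq. (10) and the Chernoff bounds now imply
$$
\mathbb E_\star[G_H+\kappa\hat G]\lesssim\Delta+(1+\kappa H)\iota/n\lesssim\Delta. \tag{11}
$$

*Step 3: The threshold $B$ is rarely reached.* Under $\mathbb P_{k^\star}$ we have $|S_H|\le|\sum_tw_tm_t|+A+2$. Apply Markov's inequality to the event $A\ge1$, apply the Azuma–Hoeffding inequality to the martingale, and change measure:
$$
\mathbb P_\star[|S_H|\ge B]\le\eta+\gamma+2e^{-2L(u)}\le\eta+\gamma+2u\sqrt H\lesssim\Delta .
$$
If no stopping occurs, then $G_H=\hat G$. Otherwise $G_H\ge1$ or $|S_H|\ge B$. In all cases $\min\{1,\hat G\}\le G_H+\mathbb I[|S_H|\ge B]$. With Eq. (11), this gives
$$
\mathbb E_\star\big[\min\{1,\hat G\}+\kappa\hat G\big]\lesssim\Delta. \tag{12}
$$

*Step 4: From margins to traces.* Write $g_t=g^{k^\star,l}(x_t)$ and $d_t=d^{k^\star,l}(x_t)$. We have $g_t\le\hat g_t+2e_t$ and $d_t\ge g_t$. Assumption 2 gives $\mathbb E_\star[d_t-g_t]\le\kappa\,\mathbb E_\star[g_t]$. By Eqs. (7) and (12),
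$$
\mathbb E_\star\min\Big\{1,\sum_td_t\Big\}\le\mathbb E_\star\Big[\min\Big\{1,\sum_tg_t\Big\}+\kappa\sum_tg_t\Big]\lesssim\Delta+\alpha^{-1}\sqrt{H/n}\lesssim\Delta .
$$

Let $\tilde{\mathbb P}_l$ be the trace law generated by the kernel $M_l$. Lemma 7 and Eq. (3) give $D_{\rm TV}(\mathbb P_l,\tilde{\mathbb P}_l)\le H\beta$, and also
$$
D_{\rm TV}(\mathbb P_{k^\star},\tilde{\mathbb P}_l)\le2\,\mathbb E_{k^\star}\min\Big\{1,\sum_td_t\Big\}+2H\beta\le2\,\mathbb E_\star\min\Big\{1,\sum_td_t\Big\}+2\eta+2H\beta .
$$
The triangle inequality through $\tilde{\mathbb P}_l$ and $\mathbb P_{k^\star}$ yields $\mathrm{err}(l)\lesssim\Delta$. ∎

## Appendix B. Proofs of Section 4

*Proof of Lemma 4.* At most $U=(n+T)(H+2)$ names occur in the real traces and in the inputs and outputs of queries. Generate the real sequences $y_{0:H}$ first, and reveal $\sigma$ only as needed. When the algorithm submits a name that has not yet occurred, assign it a uniformly random unassigned preimage.

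When a real observation or a query answer needs a name $\sigma(z,i)$, the index $i$ is fresh. So $(z,i)$ is already assigned with probability at most $U/D$. If it is unassigned, its name is uniform among those that have not yet occurred, whatever the value of $z$. Except with probability $U^2/D=1/100$, we can therefore couple the interaction with an ideal one in which every issued name is uniform among the unused names.

For every type of query, the law of the $y$-variables in the answer depends only on the $y$-variables in the input. The ideal interaction can thus be simulated from the real sequences $y_{0:H}$ without generating any flag. This simulation is the required randomized function. ∎

*Proof of Lemma 5.* Let $\Lambda=\sum_{t<h}(aq_t/2)\,y_{t+1}$. Given the bits, the flag stays at zero with probability at most $e^{-\Lambda}$. So $p\ge\frac12\mathbb E\min\{1,\Lambda\}$, where the expectation is under the mixture.

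Put $\mu=ah\eta$. Since $\mathbb E[q_t]=\eta$ and $\Pr[y_{t+1}=1\mid y_{0:t}]\ge1/2$, we have $\mathbb E[\Lambda]\ge\mu/4$.

Let $W_t=\prod_{j=1}^t(1+a(2y_j-1))$. The mixture law of $y_{1:t}$ has density $1-\eta+\eta W_t$ relative to fair bits, and $q_t=\eta W_t/(1-\eta+\eta W_t)$. Hence
$$
\mathbb E[q_t^2]=\mathbb E_{\rm fair}\Big[\frac{\eta^2W_t^2}{1-\eta+\eta W_t}\Big]\le2\eta^2(1+a^2)^t\le2\eta^2e^J .
$$
By Cauchy–Schwarz, $\mathbb E[\Lambda^2]\le\mu^2e^J/2$. Set $s=\min\{1,e^{-J}/\mu\}$ and use $\min\{1,v\}\ge v-v^2/4$:
$$
\mathbb E\min\{1,\Lambda\}\ge\mathbb E\min\{1,s\Lambda\}\ge\frac{s\mu}4-\frac{s^2\mu^2e^J}8\ge\frac{s\mu}8=\frac{\min\{\mu,e^{-J}\}}8 .
$$

Since $h\ge H/2$, we have $\mu\ge\psi(\eta)/\sqrt8$. For the other term, put $v=\eta\sqrt H$, so that $e^{-J}\ge(e+1/v)^{-1/2}$. If $v\ge1$, this is at least $1/2$. If $v<1$, it is at least $\sqrt v/2$. In that case $vL(\eta)\le v+1/e\le2$, so $\psi(\eta)\le v\sqrt{L(\eta)}\le\sqrt{2v}$. In both cases $e^{-J}\ge\min\{1,\psi(\eta)\}/\sqrt8$. ∎

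*Proof of Theorem 6, Part 1.* Split time into $\lceil H/\ell\rceil$ blocks of length at most $\ell$. For each candidate and each history at the start of a block, form the empirical law of that block from $N'=\lceil4\cdot2^\ell nH^2K^2/\delta^2\rceil$ Single-Reset roll-outs. Draw these samples when they are first needed, and store them. The empirical laws define a trace law $\hat{\mathbb P}_k$. We can sample from it, or evaluate its mass at a trace, by visiting at most $H$ histories.

Apply the first bound of Lemma 7 to blocks. By data processing,
$$
D_{\rm TV}(\mathbb P_k,\hat{\mathbb P}_k)\le\lceil H/\ell\rceil\beta+\zeta_k,
$$
where $\zeta_k$ sums, over blocks, the $\mathbb P_k$-average distance between the roll-out law and its empirical version. Each such law has at most $2^\ell$ atoms, so $\mathbb E[\zeta_k]\le H\sqrt{2^\ell/N'}\le\delta/(2K\sqrt n)$. By Markov's inequality, with probability at least $1-\delta/2$, every $k$ satisfies
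$$
D_{\rm TV}(\mathbb P_k,\hat{\mathbb P}_k)\le\chi:=\lceil H/\ell\rceil\beta+1/\sqrt n .
$$

Condition on the laws $\hat{\mathbb P}_k$, and draw $n$ traces from each. Select the candidate that minimizes the largest gap between its frequencies and the real frequencies over the sets $\{\hat{\mathbb P}_i>\hat{\mathbb P}_j\}$. With probability at least $1-\delta/2$, all these frequencies are accurate to $\omega=O(\sqrt{\log(K/\delta)/n})$.

The score of $k^\star$, and hence that of $\hat k$, is then at most $\eta+\chi+2\omega$. Evaluating both on $\{\hat{\mathbb P}_{\hat k}>\hat{\mathbb P}_{k^\star}\}$ gives $D_{\rm TV}(\hat{\mathbb P}_{\hat k},\hat{\mathbb P}_{k^\star})\le2\eta+2\chi+6\omega$. By the triangle inequality, $\mathrm{err}(\hat k)\le3\eta+4\chi+6\omega$. The procedure forms $O(K^2nH)$ empirical laws, each using $O(\ell N')$ queries. ∎

*Proof of Theorem 6, Part 2.* Let $\mathcal W=\{0,1\}^\ell$ and $\beta'=2^{-\ell}\lfloor\beta2^{\ell-1}\rfloor\in[\beta/4,\beta/2]$. Let $\mathcal U$ be a uniformly random subset of $\mathcal W$ of size $(1-\beta')2^\ell$.

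Each simulator emits $\lfloor H/\ell\rfloor$ independent words, one bit at a time, and then emits zeros. The latent state is the current word, which is drawn on entering its block. Words are uniform on $\mathcal W$ in $\Gamma_1$ and uniform on $\mathcal U$ in $\Gamma_2$. Transitions and emissions accept every word in $\mathcal W$. The real system is one of the two candidates, and
$$
D_{\rm TV}(\mathbb P_1,\mathbb P_2)=1-(1-\beta')^{\lfloor H/\ell\rfloor}\ge\tfrac1{16}\min\{1,\beta H/\ell\}.
$$

Both samplers complete the observed prefix of the current word with fair bits. This is exact for $\Gamma_1$. For $\Gamma_2$, the average belief error is the distance between $\mathrm{Unif}(\mathcal U)$ and the law of a $\mathrm{Unif}(\mathcal U)$-prefix completed with fair bits. Both laws are within $\beta'$ of $\mathrm{Unif}(\mathcal W)$, so this error is at most $2\beta'\le\beta$.

We finish with the birthday argument familiar from uniformity testing. The interaction depends on $\mathcal U$ only through a stream of at most $r=nH+T$ independent draws from it. Averaged over $\mathcal U$, and conditioned on having no repetition, such a stream is a uniform sequence of distinct words. The same holds for a stream from $\mathcal W$. Each stream has a repetition with probability at most $r^2/2^\ell\le1/10$, so their laws are within $1/10$.

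Replacing the stream from $\mathcal U$ by one from $\mathcal W$ makes the interaction identical under the two real systems. For one of them, and for some fixed $\mathcal U$, the algorithm therefore errs with probability at least $1/2-1/10=2/5$. ∎
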